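# Bayesian Network Inference With NIN-AND Tree Models Beyond Junction Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact inference in Bayesian networks with NIN-AND tree local models is usually performed by factorizing each model and building a junction tree. We show that this approach can lose an exponential factor, whichever factorization is used, and we give algorithms that avoid the loss.

For binary networks with $N$ variables and gates, we define two structural parameters, frontier width $t$ and visibility width $s\ge t$. Inference takes polynomial time given an order of bounded visibility width. Yet there are networks with $s\le 2$ on which, for generic probabilities, every junction tree of every factorization has size $2^{\Omega(N^{1/2})}$. Every network of bounded frontier width admits inference in time $2^{O(N^{1/3}\log^3N)}$. For leaky two-layer networks, polynomially large frontier width rules out polynomial time unless $\#\mathrm P\subseteq \mathrm{FP/poly}$.

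## 1 Introduction

Causal independence models reduce the number of parameters in a conditional probability table (CPT) of a Bayesian network (BN). NIN-AND tree (NAT) models do so while nesting reinforcing and undermining interactions (Xiang and Jia, 2007).

The standard way to exploit such models in inference is to rewrite each CPT with auxiliary variables and then build a junction tree (JT). Examples are parent divorcing (Olesen et al., 1989), multiplicative factorization (MF) (Takikawa and D'Ambrosio, 1999) and rank-one decomposition (Savicky and Vomlel, 2007). Xiang (2012) gave an MF for binary NAT models. It was followed by a multi-valued MF (Xiang and Jin, 2017) and by de-causalization (Xiang and Loker, 2018). In each case, the cost is governed by the clusters of one fixed JT.

We ask whether any such method can extract all the efficiency that NAT structure offers. The answer is no. In Xiang's MF, two of the three values of a gate determine every gate upstream of it. Hence the best way to decompose a network depends on the values of its gates.

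For binary networks with $N$ variables and gates, we prove the following.

(a) Given an order of *visibility width* $s$, inference takes time $(2N+1)^sN^{O(1)}$. The least such $s$ is at most the treewidth of the MF plus 2.

(b) There are two-layer networks with $s\le2$ on which, for generic probabilities, every JT has a cluster with $2^{\Omega(N^{1/2})}$ feasible configurations. This holds for arbitrary auxiliary variables and for potentials of either sign.

(c) One algorithm, which needs no order, meets two time bounds. The first is $N^{O((s+1)^2\log^2N)}$. The second is $2^{O((t+1)^3N^{1/3}\log^3N)}$, where $t\le s$ is the *frontier width*. The networks in (b) have $t\le 2$. So for each fixed bound $t\ge2$, the worst-case exponent falls from $N^{1/2}$ to $N^{1/3}$, up to logarithms.

(d) For leaky two-layer networks, polynomially large frontier width rules out polynomial time unless $\#\mathrm P\subseteq\mathrm{FP/poly}$.

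We do not settle whether bounded frontier width always permits polynomial or quasi-polynomial time.

The algorithm in (a) is conditioning with caching (Darwiche, 2001; Bacchus et al., 2009). Such search is known to profit from determinism. For instance, Capelli (2017) separates it from structured compilation on β-acyclic formulas. In (b), by contrast, all single-causal probabilities are generic, and the lower bound covers every factorization. The bound also survives zero compression (Jensen and Andersen, 1990).

For (c), we use the search for low-rank decision trees of Ehrenfeucht and Haussler (1989). We count only the branches that delete many nodes, as Gartland and Lokshtanov (2020) do for independent sets. Their setting has only short induced paths. Ours has long ones, which we handle by an entropy argument.

Sec. 2 reviews NAT models and their MF. Sec. 3 defines the two widths. Results (a) and (b) are proven in Secs. 4 and 5. Result (c) is proven in Secs. 6 and 7, and (d) in Sec. 8.

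## 2 NAT Modeled BNs

All variables are binary, and a cause is *active* when it equals 1. A NAT is a tree of gates in which each cause is an input of exactly one gate. Consecutive gates have opposite types. We call the last gate the *output gate*. The direction toward it is *downstream*, and the opposite direction is *upstream*.

An active cause succeeds with its single-causal probability $p$. A gate is active if some input is active. A *direct* gate succeeds with the product of the success probabilities of its active inputs. A *dual* gate fails with the product of their failure probabilities. The effect equals 1 with the success probability of the output gate, and equals 0 if that gate is inactive.

A *NAT modeled BN* (NATBN) has a NAT for each variable with several parents. Its MF is a Markov network $G$ with a node for each variable and each gate. Let $N$ be the number of nodes. Gates take values in $\{0,1,2\}$, and links carry the following potentials.

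1. For a cause $c$ of a gate $g$, the potential is $r^c$, $1$, $1-c$ for $g=0,1,2$, respectively. Here $r=p$ if $g$ is direct, and $r=1-p$ if $g$ is dual.
2. For an input gate $h$ of a gate $g$, the potential at $g=0$ is $-1,1,1$ for $h=0,1,2$. At $g\ne0$, it is 1 if $h=g$ and 0 otherwise.
3. For an output gate $g$ with effect $e$, list the values for $g=0,1,2$. If $g$ is direct, they are $(-1,1,1)$ at $e=0$ and $(1,0,-1)$ at $e=1$. If $g$ is dual, they are $(1,0,0)$ and $(-1,1,0)$.

Priors, single-parent CPTs and evidence indicators are the remaining potentials. Summing out the gates of a NAT gives its CPT (Xiang, 2012, Theorems 1–3). Hence the product of all potentials, summed over all configurations, is the probability of the evidence.

By *inference* we mean computing this sum. All posterior marginals follow from $O(N)$ such sums. Time counts arithmetic operations. For rational inputs, all numbers in our algorithms have polynomial length.

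## 3 Frontier Width and Visibility Width

For a gate $v$, let $T_v$ consist of $v$ and all gates upstream of it in its NAT. For a variable $v$, let $T_v=\{v\}$. Each $T_v$ is connected, and any two such sets are nested or disjoint.

Def. 1 measures the interaction among disjoint subtrees.

**Definition 1** *A **frontier** is a set $A$ of nodes whose sets $T_a$ are pairwise disjoint. The graph $G_A$ has node set $A$, with $a,b$ adjacent if a link joins $T_a$ to $T_b$. The **frontier width** $t$ is the largest treewidth of any $G_A$.*

An *order* is a linear order of the nodes in which each gate precedes all gates upstream of it.

**Definition 2** *The **visibility width** of an order is the largest size of a frontier $D$ with the following property. There are a prefix containing $D$ and a nonempty connected set $C$ outside the prefix, such that $C$ is disjoint from, and linked to, every $T_d$ with $d\in D$.*

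Prop. 1 relates these widths to tree decompositions.

**Proposition 1**

1. *Every order has visibility width at least $t$.*
2. *Given a tree decomposition of $G$ in which no bag contains a frontier of more than $w$ nodes, an order of visibility width at most $w+1$ can be found in polynomial time.*
3. *There is such a decomposition with $w\le2\sqrt{(t+1)N}$.*

Proof: (1) Eliminate the nodes of $G_A$ in reverse order. Let $B$ be the component of $a$ among $a$ and the later nodes of $A$. When $a$ is eliminated, its neighbors are the earlier nodes adjacent to $B$. Def. 2 bounds their number, with $C=\bigcup_{b\in B}T_b$.

(2) Root the decomposition, and list the nodes by the depth of their highest bag. For a prefix $P$ of this list and a component $K$ of $G-P$, all neighbors of $K$ lie in the highest bag that meets $K$. Obtain an order by inserting before each node its unplaced downstream gates, output gate first. Skip nodes that are already placed.

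Take $C,D$ as in Def. 2. Let $u$ be the list node being processed where their prefix ends, and let $P$ be the part of the list before $u$. Then $C$ lies in a component $K$ of $G-P$.

At most one $d\in D$ has $u\in T_d$. For every other $d$, the connected set $T_d$ meets $P$ and is linked to $C$. It therefore contains a neighbor of $K$. Choosing one such neighbor for each $d$ gives a frontier within one bag. Hence $|D|\le w+1$.

(3) Let $\theta=\sqrt{N/(t+1)}$ and $U=\{v:|T_v|>\theta\}$. The nodes outside $U$ are partitioned by the sets $T_a$ of a frontier $A$. Take a decomposition of $G_A$ of width at most $t$. Replace each $a$ by $T_a$, and add $U$ to every bag. A frontier in a bag has at most $N/\theta$ nodes in $U$ and at most $(t+1)\theta$ other nodes. □

Call a configuration of a JT cluster *feasible* if it extends to a full configuration at which no potential is zero. In $G$, a feasible configuration is determined by the values of the cluster's variables and of its most downstream nonzero gates. These nodes form a frontier. So the decomposition in Prop. 1(2) has at most $(2N+1)^w$ feasible configurations per bag.

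## 4 Inference Along an Order

We maintain a set $R$ of unassigned nodes, such that $T_v\subseteq R$ for all $v\in R$. A node of $R$ is *available* if it is a variable, or a gate with no downstream gate in $R$. *Branching* on an available node $v$ has the following outcomes.

* The node is *open*. It is a gate, it takes value 0, and it alone leaves $R$.
* The node is *shut*. It is a gate with value 1 or 2, or a variable with either value. All of $T_v$ takes this value and leaves $R$.

By item 2 of Sec. 2, every other assignment to $T_v$ with $v\neq0$ contributes zero. So branching preserves the sum.

A *subproblem* is a component $C$ of $G[R]$, together with the values of its neighbors. Its value is the sum, over configurations of $C$, of the product of the potentials that involve $C$. After branching, each outcome contributes the product of the newly determined potentials and the values of the remaining components.

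Theorem 1 bounds the number of subproblems that arise.

**Theorem 1** *Given a binary NATBN and an order of visibility width $s$, inference takes time $(2N+1)^sN^{O(1)}$.*

Proof: In each subproblem $C$, branch on its first node $v$, which is available. Cache the values of subproblems.

All nodes branched on in the calls leading to $C$ precede $v$. Among them, let $D$ be the set of shut nodes $d$ with $T_d$ linked to $C$. By Def. 2, $|D|\le s$.

Every neighbor of $C$ either lies in some $T_d$ with $d\in D$ or is an open predecessor of $v$. Hence $C$ is the component of $v$ after deleting all predecessors of $v$ and all these $T_d$. The subproblem is thus determined by $v$, by $D$, and by one of two values for each $d\in D$.

There are at most $N(2N+1)^s$ subproblems, and each needs polynomial work. □

## 5 Separation From Junction Trees

For $m\ge3$, the network $\Gamma_m$ has root causes $x_{ij}$, for $1\le i\le m$ and $0\le j\le m$. It has effects $e_1,\dots,e_m$. The NAT of $e_j$ has a dual output gate $g_j$ with direct input gates $h_{1j},\dots,h_{mj}$. The inputs of $h_{ij}$ are $x_{i,j-1}$ and $x_{ij}$, with single-causal probabilities $p_{ij}$ and $q_{ij}$. Thus $N=2m^2+3m$.

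All priors lie in $(0,1)$, and all effects are observed to be 1. The joint probability of $x$ and the evidence is

$$W(x)=P(x)\prod_{j=1}^m\Big(1-\prod_{i=1}^m\psi_{ij}(x_{i,j-1},x_{ij})\Big),\qquad 
\psi_{ij}=\begin{pmatrix}1&1-q_{ij}\\1-p_{ij}&1-p_{ij}q_{ij}\end{pmatrix}.\tag{1}$$

A *factorization* of $W$ is any product of real potentials, over $x$ and finite auxiliary variables, whose sum over the auxiliary variables is $W$. It may depend on the probabilities. Rewriting each CPT and entering the evidence is a special case.

**Theorem 2** *$\Gamma_m$ has an order of visibility width at most 2. However, for all $(p,q)$ outside the zero set of a nonzero polynomial, every JT of every factorization of $W$ has a cluster with at least $2^{m/3}$ feasible configurations.*

Proof: Place $g_1,\dots,g_m$ first, and take $C,D$ as in Def. 2.

Suppose that the prefix contains only output gates. For $a<b<c$, deleting $T_{g_b}$ separates $T_{g_a}$ from $T_{g_c}$. Hence $|D|\le2$.

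Otherwise the prefix contains all output gates. Then $C$ is a single effect, which has one neighbor, or a subpath of a row $x_{i0},h_{i1},x_{i1},\dots,x_{im}$. If $h_{ij}\in C$, then $T_{g_j}$ meets $C$, so $g_j\notin D$. Hence each $T_d$ contains one of the at most two row neighbors of $C$, and $|D|\le2$.

For the lower bound, consider any JT. Choose a cluster $Q$ such that each branch at $Q$ holds at most half of all causes, not counting those in $Q$. Group the causes outside $Q$ by branch, and make each cause in $Q$ a group of its own. These groups can be merged into two sides $X,Y$, each with at least a third of the causes.

For a fixed configuration of $Q$, the sum over the other auxiliary variables is a function of $X$ times a function of $Y$. So the number of feasible configurations of $Q$ is at least the rank of $W$, viewed as a matrix between $X$ and $Y$.

It suffices to find, for each such partition, probabilities that give rank at least $2^{m/3}$. Some minor of at least this order is then a nonzero polynomial, and we take the product of these minors over all partitions. The priors only scale rows and columns, so we ignore them.

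In both cases below, one spare row has all its causes fixed to 1, with $p=1$ and $q=1-\lambda$. It contributes a factor $\lambda$ to each inner product in Eqn. (1). All unspecified probabilities are 0, and a gate with $p=q=0$ has $\psi\equiv1$. All unspecified causes are fixed to 0.

*Case 1: at least $m/3$ rows meet both sides.* In each of $\lceil m/3\rceil$ such rows, choose a gate with one cause on each side. Give it $p=q=1/2$, and leave its two causes free. Its matrix $M$ is symmetric and has determinant $1/2$.

Let $k_j$ be the number of chosen gates in the NAT of $e_j$. The resulting submatrix is $\bigotimes_j(J-\lambda M^{\otimes k_j})$, where $J$ denotes an all-ones matrix. The determinant of each factor is a polynomial in $\lambda$ with nonzero leading coefficient. For a suitable $\lambda$, the rank is $2^{\lceil m/3\rceil}$.

*Case 2: fewer than $m/3$ rows meet both sides.* Then some row lies wholly in $X$ and another lies wholly in $Y$. In these two rows, for even $j\ge2$, set $q_{ij}=1/2$ and leave $x_{ij}$ free. Set $\lambda=1/2$.

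Each even $j$ contributes the matrix $(1-\lambda2^{-a-b})_{a,b\in\{0,1\}}$, whose determinant is $-\lambda/4$. Each odd $j$ contributes the scalar $1-\lambda$. The rank is $2^{\lfloor m/2\rfloor}\ge2^{m/3}$. □

The tables formed during variable elimination define a JT, so the bound applies to every elimination order as well. By Prop. 1, its exponent $\Omega(N^{1/2})$ is the largest possible for bounded $t$, up to a factor of $\log N$.

For $\Gamma_m$, the fast computation is easy to see. Expand Eqn. (1) by inclusion–exclusion, as in Quickscore (Heckerman, 1989). Maximal runs of open output gates involve disjoint causes, and within a run the rows are independent.

Let $Z_{ab}$ be the expectation of $\prod_{j=a}^b\prod_i\psi_{ij}$ under the priors. All $Z_{ab}$ can be computed in $O(m^3)$ operations. The probability of the evidence is $F_m$, where $F_{-1}=F_0=1$ and

$$F_b=F_{b-1}+\sum_{a=1}^b(-1)^{b-a+1}Z_{ab}F_{a-2}.$$

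## 6 Inference Without an Order

Let $C$ be a subproblem with $n$ nodes. From now on, $R$ denotes the unassigned part of $C$.

**Definition 3** *A **plan** for $C$ is a tree of branchings such that, at every leaf, all components of $R$ have at most $n/2$ nodes. The two shut values of a node count as one outcome. The **cost** of a plan is the largest number of shut outcomes on a path from the root.*

Lemma 1 shows that cheap plans can be found whenever they exist. Its argument is that of Ehrenfeucht and Haussler (1989).

**Lemma 1** *A plan of minimum cost $r$ can be found in time $N^{O(r+1)}$.*

Proof: Suppose that $R$ can be finished at cost $r$, and let $v$ be any available gate. Then $R\setminus\{v\}$ can also be finished at cost $r$. Follow the same plan, and take the open outcome whenever it asks for $v$.

To search from an unfinished $R$ with budget $r>0$, test recursively, for each available $v$, whether $R\setminus T_v$ can be finished with budget $r-1$. If no $v$ passes, no plan exists. Otherwise branch on one that passes. If it is a gate, continue with $R\setminus\{v\}$ and budget $r$. By the first paragraph, no backtracking is needed.

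The search makes at most $n^2$ calls with budget $r-1$. Try budgets $0,1,2,\dots$ in turn. □

Lemma 2 obtains a cheap plan from an order. It adapts the halving argument of Yannakakis (1991) for unambiguous certificates.

**Lemma 2** *If some order has visibility width $s$, then every subproblem has a plan of cost $O((s+1)^2\log N)$.*

Proof: A *scenario* is a set of open gates of $C$ that is closed downstream within $C$. Its shut nodes are the available nodes of the rest of $C$.

Given a scenario, assign the nodes of $C$ in order. Let $v$ be the node whose assignment first leaves no component larger than $n/2$. Let $K$ be the large component just before this step. Let $D$ be the set of earlier shut nodes $d$ with $T_d$ linked to $K$.

The *record* of the scenario consists of $v$, $D$ and the outcome at $v$. As in Theorem 1, $|D|\le s$ and the record determines $K$. So there are at most $2N(N+1)^s$ records.

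A record *declares shut* the nodes of $D$. It *declares open* the neighbors of $K$ in $C$ that lie outside the sets $T_d$. It declares the outcome at $v$. Finally, it declares open all gates of $C$ downstream of a declared node.

Any scenario that obeys these declarations has this record. Indeed, all neighbors of $K$ are assigned before $v$, in the declared way. No earlier shut node removes part of $K$, since it would be at or downstream of a gate declared open. So $K$ is again the large component before $v$, with the same $D$, and the same outcome destroys it.

It follows that for any two records, one declares shut a node that the other declares open. Otherwise the union of their open sets would be a scenario that obeys both.

Call a record *live* if it belongs to a scenario consistent with the outcomes so far. Suppose that $M>1$ records are live. Each declares at most $s+1$ nodes shut. By averaging over pairs, some gate $d$ is declared shut by a live record and declared open by at least $(M-1)/(2s+2)$ live records. This gate is unassigned.

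Branch on the available gate at or downstream of $d$. A shut outcome multiplies $M-1$ by at most $1-1/(2s+2)$. After $O((s+1)^2\log N)$ shut outcomes, at most one record is live.

When one record is live, branch on its unassigned declared nodes. Every outcome agrees with the record, so this costs at most $s+1$. Each remaining component lies outside $K$, or within a component left by assigning $v$ in $K$. In both cases it has at most $n/2$ nodes. □

## 7 Inference for Small Frontier Width

We now construct plans from frontier width alone. By Lemma 1, only their existence matters.

We use the flow–cut theorem for vertex capacities (Leighton and Rao, 1999; Feige et al., 2008). Let a graph with at most $n$ vertices have capacities $c$ and a probability weight $\pi$. Suppose that no random path has independent $\pi$-distributed ends and meets each vertex $v$ with probability at most $c(v)$. Then there is a partition $(A,S,B)$ with $S\neq\emptyset$, with no edge between $A$ and $B$, and with

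$$c(S)\le O(\log n)\,\pi(A\cup S)\,\pi(B\cup S).$$

Apply this repeatedly to a component of weight above $1/2$. Each time, delete $S$, discard the lighter side, and charge $c(S)$ to the weight removed. One of the following results.

* **Cut.** There is a set of capacity $O(\log n)$ whose removal leaves components of weight at most $1/2$.
* **Flow.** There is a random path that respects the capacities, whose ends are independent samples from $\pi$ conditioned on a set of weight above $1/2$.

We also use a property of the relative entropy $\mathrm{KL}$ (Csiszár, 1975). If $q^*$ minimizes $\mathrm{KL}(\cdot\|\mu)$ on a closed convex set of distributions, then every $q$ in that set satisfies

$$\mathrm{KL}(q\|\mu)\ge \mathrm{KL}(q\|q^*)+\mathrm{KL}(q^*\|\mu).\tag{2}$$

The plan in Lemma 3 branches while a flow exists. Each shut outcome makes the surviving flows harder to describe. Small frontier width keeps them easy to describe, and this limits the number of shut outcomes.

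**Lemma 3** *If the frontier width is $t$, then every subproblem with $n\ge2$ nodes has a plan of cost $O((t+1)^3n^{1/3}\log^2n)$.*

Proof: Let $\theta=n^{1/3}$. Call a node $v\in C$ *big* if $|T_v|>\theta$, and *small* otherwise. The maximal sets $T_v$ with $v$ small are the *atoms*. They partition the small nodes.

At most $n/\theta$ big gates have no big input. So the big gates can be partitioned into at most $n/\theta$ paths running upstream, which we call *chains*.

In the first stage of the plan, we branch only on big gates. Then $R$ is always a union of atoms and of at most one segment of each chain. Let $I$ be the set of gates shut so far.

*Routes and codes.* A *route* is a sequence of distinct atoms and of segments of distinct chains, in which consecutive members are linked. One node is marked in its first member and one in its last.

An *item* is any of the following:

* an atom;
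* a segment of a chain;
* a component of the graph induced by the small nodes outside $\bigcup_{d\in D}T_d$, for some $D\subseteq C$ with $|D|\le2t+2$.

The items do not depend on the outcomes. Let $J$ be their number. Then $L=\ln(2J)=O((t+1)\log n)$.

A *code* is a nonempty sequence of at most $n$ items. Give a code of length $k$ the weight $\mu=e^{-kL}$. The total weight is at most 1, so $\mathrm{KL}(q\|\mu)\ge0$ for every distribution $q$ on codes. Put

$$\delta=\frac1{16(t+1)},\qquad \varepsilon=\frac{\delta}{8(t+1)L}<\delta .$$

Call a random route in $R$ *spread* if it satisfies three conditions:

* each ordered pair of nodes is marked with probability at most $4/n^2$;
* each atom is used with probability at most $\varepsilon$;
* each chain is used with probability at most $1/\theta$.

Consider a random pair of a route and a code. Call it *valid* if the route is spread, the items of the code cover the route, and no item of the code meets any $T_d$ with $d\in I$.

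The distributions of codes that arise from valid pairs form a closed convex set. This set only shrinks as branching proceeds. Let $\Phi$ be the minimum of $\mathrm{KL}(\cdot\|\mu)$ on it.

*Upper bound on $\Phi$.* Suppose that a spread route exists. Let $A$ be the frontier formed by $I$ and the most downstream nodes of the atoms in $R$. Take a rooted decomposition of $G_A$ of width at most $t$.

Select one bag for each gate of $I$, and close the selection under least common ancestors. This gives at most $2|I|$ bags, and every remaining part of the tree is adjacent to at most two of them (Fomin et al., 2012). Let $Y$ be the union of the selected bags. Then $I\subseteq Y$ and $|Y|\le2(t+1)|I|$. Moreover, each component of $G_A-Y$ has at most $2t+2$ neighbors.

The atoms of such a component together form an item, with its neighbors serving as $D$. This item avoids every $T_d$ with $d\in I$.

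Encode the route as follows. Write down each chain segment and each atom represented in $Y$. Replace each maximal run of other atoms by the item of the component that contains it. This gives a valid pair.

The route uses at most $n/\theta^2=\theta$ chains and at most $\varepsilon|Y|$ atoms of $Y$ in expectation. Relative entropy to $\mu$ is at most the expectation of $-\ln\mu$. Hence

$$\Phi\le L\,(2\theta+2\varepsilon|Y|+1)\le L(2\theta+1)+\frac{\delta}{2}|I|.\tag{3}$$

*Choice of a gate.* While a spread route exists, take a valid pair whose code distribution $q^*$ attains $\Phi$. Let $B$ be the set of available nodes. The sets $T_b$ with $b\in B$ partition $R$.

Since $G_B$ has treewidth at most $t$, we can delete at most $8(t+1)$ of these sets so that every remaining component has at most $n/8$ nodes. Both marks lie in one such component with probability at most $(n/8)\cdot n\cdot4/n^2=1/2$. Otherwise the route meets a deleted set.

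So the route meets some $T_b$ with probability at least $\delta$. As $\varepsilon<\delta$, this set is not an atom, and $b$ is a big gate. Branch on $b$.

An open outcome does not decrease $\Phi$. After a shut outcome, all valid codes avoid $T_b$. Such codes have $q^*$-probability at most $1-\delta$. By Eqn. (2), $\Phi$ increases by at least $-\ln(1-\delta)\ge\delta$.

Thus $\Phi\ge\delta|I|$ throughout. By Eqn. (3), a spread route can exist only while $|I|\le2L(2\theta+1)/\delta$. The first stage ends when no spread route exists. Its cost is $O((t+1)^2\theta\log n)$.

*Second stage.* Contract each atom in $R$ to a vertex of capacity $\varepsilon$. Contract each remaining chain segment to a vertex of capacity $1/\theta$. Weight each vertex by its number of nodes divided by $n$.

The flow alternative would give a spread route, by marking a uniform node in each end vertex. So the cut alternative holds. Its cut has $O(\varepsilon^{-1}\log n)$ atoms and $O(\theta\log n)$ chains, and deleting them leaves components with at most $n/2$ nodes.

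Assign all these nodes by branching, downstream gates first. A chain together with its downstream gates costs at most one shut outcome. An atom together with its downstream gates costs at most $\theta+1$. The total is $O(\theta\varepsilon^{-1}\log n)=O((t+1)^3\theta\log^2n)$. □

Theorem 3 combines the three lemmas.

**Theorem 3** *There is a deterministic algorithm that takes only a binary NATBN and evidence as input, and performs inference within both of the time bounds*

$$N^{O((s+1)^2\log^2N)}\qquad\text{and}\qquad 2^{O((t+1)^3N^{1/3}\log^3N)}.$$

*Here $s$ is the least visibility width of an order, and $t$ is the frontier width.*

Proof: For each subproblem, find a plan of minimum cost $r$ by Lemma 1. Sum over all its outcomes and values, and recurse on the remaining components.

A path in the plan has at most $N$ branchings. It is determined by the positions and values of its shut outcomes. So there are at most $N(2N+1)^r$ recursive calls, each on at most half as many nodes.

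Let $r_i$ bound the cost for subproblems with at most $N/2^i$ nodes. The total time is $N^{O(\sum_i(r_i+1))}$, where $0\le i\le\log_2N$. Lemma 2 gives the first bound. Lemma 3 gives the second, since its costs decrease geometrically in $i$. □

## 8 Hardness for Large Frontier Width

The *structure* of a NATBN consists of its graph and its gate trees, without the probabilities. A structure is *leaky two-layer* if all causes are roots, every effect has a NAT, and every gate has a cause, its *leak*, that occurs nowhere else.

Theorem 4 shows that, for these structures, large frontier width is an obstacle to every algorithm. The use of grid minors follows Chandrasekaran et al. (2008).

**Theorem 4** *Suppose that a class of leaky two-layer structures has, for every $k$, a member of frontier width at least $k$ and size $k^{O(1)}$. If inference on this class takes polynomial bit time for all rational probabilities and all evidence, then $\#\mathrm P\subseteq\mathrm{FP/poly}$.*

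Proof: Counting the independent sets of a planar graph $H$ is #P-complete (Vadhan, 2001). A grid drawing exhibits $H$, in polynomial time, as a minor of a grid of polynomial size (Tamassia and Tollis, 1986). Every graph of treewidth $k$ has a grid minor of side $k^{\Omega(1)}$ (Chekuri and Chuzhoy, 2016).

Take as advice a structure, a frontier $A$, and a sufficiently large grid minor of $G_A$. Effects and leaks have degree at most 1 in $G_A$, so the minor need not use them. Discard all unused nodes of $A$. We obtain disjoint connected sets $B_v\subseteq G$, one for each vertex $v$ of $H$, each a union of sets $T_a$. Each edge of $H$ is represented by a cause–gate link between the corresponding sets.

Observe every leak to be 1. Observe $e=0$ at direct output gates and $e=1$ at dual ones. No gate can now take value 2. Write $u_g=1$ if gate $g$ is open, and $u_g=0$ otherwise. By Sec. 2, the probability of the evidence is a known multiple of

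$$Z=\sum_{u,x}\ \prod_g\omega_g^{u_g}\prod_c\omega_c^{x_c}\prod_{\langle c,g\rangle}r_{cg}^{\,x_cu_g}.$$

Here $c$ ranges over the causes other than leaks, and $\omega_c$ is the prior odds of $c$. The number $-\omega_g$ is the parameter $r$ of the leak of $g$. The sum is restricted by $u_h\le u_g$ whenever $h$ is an input gate of $g$.

The polynomial $Z$ has degree $O(N^2)$, and inference evaluates it at all rational points of an open box. Interpolation along a line then evaluates it at any rational point.

Let $F$ be the set of gates downstream of the sets $B_v$ and outside them. Start with all parameters equal to 1. Using an indeterminate $y$, modify them as follows.

1. Set $\omega=0$ at all nodes outside $F$ and the sets $B_v$.
2. Set $\omega_g=y$ for $g\in F$.
3. Choose a spanning tree of each $B_v$. For each of its links from an input gate $h$ to a gate $g$, multiply $\omega_h$ by $y$ and $\omega_g$ by $1/y$. For each of its links $\langle c,g\rangle$, set $r_{cg}=y^2$ and multiply both $\omega_c$ and $\omega_g$ by $1/y$.
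4. Set $r_{cg}=0$ on each link that represents an edge of $H$.

Each link in step 3 contributes 1 if its ends agree, and $1/y$ otherwise. So $y^{-|F|}Z$ is a polynomial in $1/y$ of polynomial degree.

Its constant term counts the configurations that are 1 on $F$, constant on each $B_v$, and 0 elsewhere, with no edge of $H$ having both ends equal to 1. All of these satisfy the restrictions $u_h\le u_g$. They correspond to the independent sets of $H$, and a second interpolation recovers their number. □

## 9 Conclusion

Factorizing NAT models and building a JT does not capture all of their computational benefit. Conditioning on the gates of the MF takes polynomial time given an order of bounded visibility width. This includes networks on which every JT of every factorization has size $2^{\Omega(N^{1/2})}$.

For all binary NATBNs of bounded frontier width, conditioning takes time $2^{O(N^{1/3}\log^3N)}$. For leaky two-layer structures, polynomially large frontier width implies hardness. We conjecture that bounded frontier width always gives plans of polylogarithmic cost. If so, the algorithm of Theorem 3, unchanged, runs in quasi-polynomial time on all such networks.

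## References

F. Bacchus, S. Dalmao, and T. Pitassi. 2009. Solving #SAT and Bayesian inference with backtracking search. *J. Artificial Intelligence Research*, 34:391–442.

F. Capelli. 2017. Understanding the complexity of #SAT using knowledge compilation. In *Proc. LICS*.

V. Chandrasekaran, N. Srebro, and P. Harsha. 2008. Complexity of inference in graphical models. In *Proc. UAI*.

C. Chekuri and J. Chuzhoy. 2016. Polynomial bounds for the grid-minor theorem. *J. ACM*, 63(5).

I. Csiszár. 1975. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3(1):146–158.

A. Darwiche. 2001. Recursive conditioning. *Artificial Intelligence*, 126:5–41.

A. Ehrenfeucht and D. Haussler. 1989. Learning decision trees from random examples. *Information and Computation*, 82(3):231–246.

U. Feige, M. Hajiaghayi, and J.R. Lee. 2008. Improved approximation algorithms for minimum weight vertex separators. *SIAM J. Computing*, 38(2):629–657.

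F.V. Fomin, D. Lokshtanov, N. Misra, and S. Saurabh. 2012. Planar F-deletion: approximation, kernelization and optimal FPT algorithms. In *Proc. FOCS*.

P. Gartland and D. Lokshtanov. 2020. Independent set on $P_k$-free graphs in quasi-polynomial time. In *Proc. FOCS*.

D. Heckerman. 1989. A tractable inference algorithm for diagnosing multiple diseases. In *Proc. UAI*.

F. Jensen and S.K. Andersen. 1990. Approximations in Bayesian belief universes for knowledge-based systems. In *Proc. UAI*.

T. Leighton and S. Rao. 1999. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 46(6):787–832.

K.G. Olesen, U. Kjærulff, F. Jensen, F.V. Jensen, B. Falck, S. Andreassen, and S.K. Andersen. 1989. A MUNIN network for the median nerve: a case study on loops. *Applied Artificial Intelligence*, 3:385–403.

P. Savicky and J. Vomlel. 2007. Exploiting tensor rank-one decomposition in probabilistic inference. *Kybernetika*, 43(5):747–764.

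M. Takikawa and B. D'Ambrosio. 1999. Multiplicative factorization of noisy-max. In *Proc. UAI*, pages 622–630.

R. Tamassia and I.G. Tollis. 1986. A unified approach to visibility representations of planar graphs. *Discrete and Computational Geometry*, 1:321–341.

S.P. Vadhan. 2001. The complexity of counting in sparse, regular, and planar graphs. *SIAM J. Computing*, 31(2):398–427.

Y. Xiang. 2012. Bayesian network inference with NIN-AND tree models. In *Proc. 6th European Workshop on Probabilistic Graphical Models*.

Y. Xiang and N. Jia. 2007. Modeling causal reinforcement and undermining for efficient CPT elicitation. *IEEE Trans. Knowledge and Data Engineering*, 19(12):1708–1718.

Y. Xiang and Y. Jin. 2017. Efficient probabilistic inference in Bayesian networks with multi-valued NIN-AND tree local models. *Inter. J. Approximate Reasoning*, 87:67–89.

Y. Xiang and D. Loker. 2018. De-causalizing NAT-modeled Bayesian networks for inference efficiency. In *Proc. Canadian Conf. on Artificial Intelligence*.

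M. Yannakakis. 1991. Expressing combinatorial optimization problems by linear programs. *J. Computer and System Sciences*, 43(3):441–466.
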